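# How Great Must a Pre-trained Diffusion Model Be? Sharp Thresholds for Few-shot Fine-tuning with Two-mode and Gaussian Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

In the standard model of few-shot diffusion, a pre-trained latent score is frozen and a linear encoder and decoder are fine-tuned. Fast convergence has been proved when the frozen score is exact. We determine how far exactness can be relaxed. We study gradient descent on the population loss over orthonormal encoders, as $N\to\infty$, for two latents: the two-mode Gaussian mixture with means $\pm\sqrt N$, and the standard Gaussian in dimension $N$. Let the pre-trained latent have squared Hellinger error $e^{-\alpha N}$, and let the source and target subspaces meet at angle $\theta\in(0^\circ,90^\circ)$.

At a fixed noise level, we find the critical value of $\alpha$, which is positive for every such $\theta$. Above it, every pre-trained model gives linear convergence at a rate independent of $N$. Below it, an explicit model traps gradient descent forever.

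For the time-integrated loss, with a small early stopping time and a horizon between $6\log N$ and $\sqrt N$, we also find the critical exponent. It has a transition at $60^\circ$. At smaller angles, a small constant error suffices for convergence in polynomially many steps. At larger angles, replacing an exponentially small fraction of the latents by a blank image sends gradient descent to a subspace orthogonal to the target.

## 1 Introduction

A few-shot diffusion model adapts a large pre-trained model to a new subject by updating a small part of it (Kumari et al., 2023). In the theoretical model of Yang et al. (2024), source and target data share a latent distribution but lie on different linear subspaces. The latent score is frozen, and only the subspace is learned again.

The paper *Evaluating the Role of Great Pre-trained Diffusion Models in Few-shot Phase*, cited below as [WA], studies the optimization of this model. It proves local linear convergence in a two-dimensional case with an exact latent score. It also argues that a small error in the latent parameter costs only a small additive term, and suggests recognizing great models by their samples. In general, however, pretraining controls only an error averaged over source data. This raises the following question:

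*How accurate must a model be on the source data to guarantee that fine-tuning succeeds?*

The difficulty is that an encoder misaligned by an angle $\theta$ shortens the signal by a factor $\cos\theta$. The frozen network is then evaluated on inputs that pretraining almost never sees.

We answer the question for population gradient descent over orthonormal encoders. We treat the two-mode latent of [WA], with means $\pm\sqrt N$, and the standard Gaussian latent in dimension $N$. As $N\to\infty$, the critical squared Hellinger error is $e^{-\alpha N}$ with the following exponents, where $m_t=e^{-t}$.

| Objective | Two-mode latent | Gaussian latent |
|---|---|---|
| Fixed time $t$ | $\frac12m_t^2(1-\cos\theta)^2$ | $-\frac12[m_t^2\sin^2\theta+\log(1-m_t^2\sin^2\theta)]$ |
| Integrated, $\theta\le60^\circ$ | $0$ | $0$ |
| Integrated, $\theta>60^\circ$ | $\frac12(1-2\cos\theta)^2$ | $2\cos^2\theta-\frac12-\log(2\cos\theta)$ |

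The integrated rows assume a sufficiently small fixed early stopping time and a horizon $T\in[6\log N,\sqrt N]$. In this setting, our contributions are as follows.

- **Warm starts can fail.** At a fixed time and any fixed positive angle, we construct an exponentially accurate model that traps gradient descent (Theorem 4.1).
- **Fine-tuning can move away from the target.** For the integrated objective beyond $60^\circ$, an exponentially rare blank image drives gradient descent to the largest possible subspace error (Theorem 4.3).
- **Both constructions have the optimal exponent.** Above the exponents in the table, every pre-trained model leads to exact subspace recovery. For the integrated objective below $60^\circ$, a small constant error is enough (Theorems 5.1 and 5.3).

Both counterexamples are exact scores of probability distributions, and neither depends on the target subspace.

## 2 Related Work

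**Theory of Few-shot Diffusion Models.** Building on the score decomposition of Chen et al. (2023), Yang et al. (2024) bound the few-shot estimation error and give a closed-form minimizer for a Gaussian latent. The closest work to ours is [WA]. Its negative results concern a wrong mean parameter, and show a displaced stationary point or a small gradient. In our examples the ground truth has exponentially small loss, yet gradient descent never approaches it. Yu and Yu (2026) express the error of latent reuse through principal angles. Their lower bound freezes the encoder and concerns approximation, whereas we freeze the latent score and study optimization.

**Pretraining That Hinders Fine-tuning.** Liu et al. (2023) show that language models with equal pretraining loss can transfer differently. Nwemadji et al. (2026) show that stronger pretraining can slow LoRA in single-index models. Model immunization deliberately builds models that resist adaptation, by bilevel training (Zheng and Yeh, 2024) or by ill-conditioning (Zheng et al., 2025). We know of no earlier matching bounds on the accuracy that diffusion fine-tuning requires.

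**Errors Outside the Typical Set.** Hiding a score error in a region of small probability is a known idea. Cao et al. (2026) use it against Langevin sampling. Our fixed-time exponent is a normalized relative entropy, and its change-of-measure proof resembles the importance sampling argument of Chatterjee and Diaconis (2018). We also use the identity between integrated denoising error and likelihood (Verdú, 2010; Song et al., 2021).

## 3 Preliminaries

The variance preserving process has $x_t\mid x_0\sim\mathcal N(m_tx_0,\sigma_t^2I_D)$, where $m_t=e^{-t}$ and $\sigma_t^2=1-m_t^2$. Write $\lambda_t=m_t^2/\sigma_t^2$.

**Assumption 3.1.** Source and target data are $A_sz$ and $Az$. The matrices $A_s,A\in\mathbb R^{D\times d}$ have orthonormal columns, $D\ge2d$, and $z\sim q$ for one of the following latents:

- **(Mix)** $d=1$, $q=\frac12\mathcal N(-\mu,1)+\frac12\mathcal N(\mu,1)$ with $\mu>0$, and $N=\mu^2$.
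- **(Gau)** $q=\mathcal N(0,I_d)$ and $N=d$.

For $0<x\le1$, let $R(x)=\frac12(1-x)^2$ in case (Mix) and $R(x)=\frac12(x^2-1)-\log x$ in case (Gau). Let $R(x)=0$ for $x\ge1$. For fixed $0\le x'<x\le1$ and $\gamma>0$, the standard Gaussian and chi-square estimates give

$$q\big(x'\sqrt N\le|z|\le x\sqrt N\big)=e^{-N(R(x)+o(1))},\qquad q\big(\big||z|-\sqrt N\big|>\gamma\sqrt N\big)\le e^{-cN}.\tag{1}$$

### 3.1 The Pretraining and Few-shot Phases

A pre-trained model is a latent distribution $\nu$, with noised versions $\nu_t$. Its frozen network and full score are

$$f(y,t)=y+\sigma_t^2\nabla\log\nu_t(y),\qquad s_V(x,t)=\sigma_t^{-2}\big(Vf(V^\top x,t)-x\big).$$

The network of [WA] is the case $\nu=\frac12\mathcal N(-\hat\mu,1)+\frac12\mathcal N(\hat\mu,1)$.

**Definition 3.2.** The model $\nu$ is *$\epsilon$-great* if $H^2(\nu,q):=\int(\sqrt{d\nu}-\sqrt{dq})^2\le\epsilon$.

Let $q_t^{ta}$ be the noised target distribution. The two few-shot objectives are

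$$\mathcal L_t(V)=\mathbb E_{x\sim q_t^{ta}}|s_V(x,t)-\nabla\log q_t^{ta}(x)|^2,\qquad\mathcal L_{\rm int}(V)=\int_\delta^T\mathcal L_t(V)\,dt.$$

Gradient descent (GD) starts at $V_0=A_s$ and keeps the columns orthonormal (Absil et al., 2008). If $\Xi$ is the Euclidean projection of $-\nabla\mathcal L(V_k)$ onto the tangent space at $V_k$, then

$$V_{k+1}=(V_k+\eta\Xi)(I_d+\eta^2\Xi^\top\Xi)^{-1/2}.$$

The model class of [WA] has this constraint, although its two-dimensional calculation varies the length of $V$. We enforce the constraint throughout.

**Notations.** Let $B=V^\top A$. Its singular values are $s_i=\cos\theta_i$, where the $\theta_i$ are the *angles of $V$*. Put

$$b(V)=\|B\|_F/\sqrt d,\qquad\mathrm{err}(V)=\|VV^\top-AA^\top\|_F^2=2\sum_i\sin^2\theta_i.$$

Let $\alpha_t(\theta)$ be the exponent in the first row of the table. Positive constants $c,C$, and the meaning of "large $N$", may depend on the parameters fixed in a statement. They do not depend on $D,T,\nu$ or $V$.

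For $\lambda>0$, define

$$\psi(u)=\log\int e^{\sqrt\lambda\langle\hat z,u\rangle-\lambda|\hat z|^2/2}\,\nu(d\hat z),\qquad g=\nabla\psi.$$

Then $g(u)=\sqrt\lambda\,\mathbb E_{\nu_u}\hat z$, where $\nu_u$ is the posterior of $\hat z\sim\nu$ given $\sqrt\lambda\hat z+\xi=u$, with independent $\xi\sim\mathcal N(0,I_d)$. We write $\psi^\nu$ and $g^\nu$ when the model needs to be specified.

During fine-tuning, the normalized network input is $u=\sqrt\lambda Bz+\xi$ with $z\sim q$. Denote its law by $P_B$, and set

$$J_\lambda(B)=\mathbb E\big[|g(u)|^2-2\sqrt\lambda\langle g(u),Bz\rangle\big],\qquad F_\lambda(B)=\mathbb E\,\psi(u).$$

**Lemma 3.3.** *Up to constants independent of $V$,*

$$\mathcal L_t=\sigma_t^{-2}J_{\lambda_t}(B),\qquad\mathcal L_{\rm int}=F_{\lambda_T}(B)-F_{\lambda_\delta}(B).$$

*Moreover, $F_\lambda$ is convex and $F_\lambda(0)\le0$. For orthogonal $U,W$, the function $s\mapsto F_\lambda(U\,\mathrm{diag}(s)W^\top)$ is even in each $s_i$ and nondecreasing in each $|s_i|$.*

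## 4 Almost Perfect Pretraining Can Block the Few-shot Phase

Assumption 3.1 holds in all the statements below. We begin with the fixed-time objective, which is the one analyzed in [WA].

**Theorem 4.1.** *Fix $t>0$, $\theta\in(0,\pi/2)$, $\rho_-\in(0,\cos\theta)$ and $0<\alpha<\alpha_t(\theta)$. There is $c>0$ such that, for large $N$, some $e^{-\alpha N}$-great model has the following property. For every start with $\rho_-\le b(V_0)\le\cos\theta$ and every $0<\eta\le cd/N$, GD on $\mathcal L_t$ satisfies*

$$\mathrm{err}(V_k)\ge2d\sin^2\theta\qquad\text{for all }k.$$

In particular, a start whose angles all equal $\theta$ never improves. The model mixes $q$ with a tiny amount of dimmed copies of $q$, which explain the shortened inputs better than $q$ does. We choose their weights so that the denoiser overreacts when the alignment improves. The loss then rises in the direction of the ground truth.

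### 4.1 Results for the Integrated Objective

For $0<x<1$, let the *blanked model* $\nu^x$ be the law of $z\,\mathbf 1\{|z|>x\sqrt N\}$. It replaces the faintest latents by zero. Its total variation distance from $q$ is $e^{-N(R(x)+o(1))}$.

At low noise, the denoiser essentially selects the nearest point in the support of $\nu^x$. The encoded signal has length about $\sqrt N\cos\theta$, so the blank image is nearest when $2\cos\theta<x$. This makes $F_{\lambda_\delta}$ almost constant. By Lemma 3.3, what remains of the loss is the convex function $F_{\lambda_T}$, which is smallest at $B=0$.

**Lemma 4.2.** *Fix $0<2\rho<x<1$ and take $\nu=\nu^x$. There is $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$, large $N$, and $6\log N\le T\le\sqrt N$. The function $\Phi=F_{\lambda_T}-F_{\lambda_\delta}$ has $\nabla\Phi(0)=0$, and its Hessian eigenvalues lie in $[ce^{-4T},1]$ whenever $\|B\|_{\rm op}\le\rho$.*

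The landscape is therefore strongly convex in $B$ around the subspaces farthest from the target.

**Theorem 4.3.** *Fix $\theta\in(\pi/3,\pi/2)$ and $0<\alpha<R(2\cos\theta)$. There are $x\in(0,1)$ and $\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$, large $N$, and $6\log N\le T\le\sqrt N$. The model $\nu^x$ is $e^{-\alpha N}$-great. If all angles of $V_0$ are at least $\theta$ and $0<\eta\le1$, then GD on $\mathcal L_{\rm int}$ satisfies*

$$\|V_k^\top A\|_{\rm op}\le(1-c\eta e^{-4T})^k\cos\theta.$$

*Thus $\mathrm{err}(V_k)$ tends to its maximum value $2d$.*

## 5 Great Enough Pretraining: Matching Convergence Guarantees

We now show that neither exponent in Section 4 can be increased.

**Theorem 5.1.** *Fix $t>0$, $\theta\in(0,\pi/2)$ and $\alpha>\alpha_t(\theta)$. There is $c>0$ such that the following holds for large $N$ and every $e^{-\alpha N}$-great model. If all angles of $V_0$ are at most $\theta$ and $0<\eta\le cd/N$, then GD on $\mathcal L_t$ satisfies*

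$$\mathrm{err}(V_k)\le(1-c\eta N/d)^k\,\mathrm{err}(V_0).$$

The proof shows that the frozen denoiser is accurate along the whole trajectory. That argument is unavailable at the integrated threshold, where the denoiser can be badly wrong on its inputs. We use convexity instead.

Call $(\theta,\alpha)$, with $\theta\in(0,\pi/2)$, *admissible* if either $\alpha>R(2\cos\theta)$, or $\alpha=0$ and $\theta<\pi/3$. For $\mathcal I\subseteq\{1,\dots,d\}$, let $D_{\mathcal I}(s)$ be the diagonal matrix with entries $s$ on $\mathcal I$ and $1$ elsewhere. The next lemma says that a great model cannot ignore any block of partly aligned directions.

**Lemma 5.2.** *Fix an admissible $(\theta,\alpha)$. There are $\epsilon_0,\lambda_0>0$ such that, for large $N$, every $\epsilon_0e^{-\alpha N}$-great model, every $\lambda\ge\lambda_0$ and every nonempty $\mathcal I$,*

$$F_\lambda(D_{\mathcal I}(\cos\theta))-F_\lambda(D_{\mathcal I}(0))\ge3.$$

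**Theorem 5.3.** *Fix an admissible $(\theta,\alpha)$. There are $\epsilon_0,\delta_0>0$ such that the following holds for each fixed $\delta\in(0,\delta_0]$, large $N$, $T\ge6\log N$, and every $\epsilon_0e^{-\alpha N}$-great model. If all angles of $V_0$ are at most $\theta$ and $0<\eta\le N^{-8}$, then GD on $\mathcal L_{\rm int}$ satisfies*

$$\mathrm{err}(V_k)\le(1-\eta N^{-3})^k\,\mathrm{err}(V_0).$$

*Remark 5.4 (The noise level).* The exponent $\alpha_t(\theta)$ decreases from $R(\cos\theta)$ to $0$ as $t$ increases, so higher noise tolerates worse pretraining. By Theorem 5.1, the model $\nu^x$ can be fine-tuned quickly from angle $\theta$ at a single large $t$. Yet it defeats $\mathcal L_{\rm int}$, which includes that same $t$.

### 5.1 Discussion

**Other Measures of Pretraining Error.** Both counterexamples are within $e^{-\alpha N}$ of $q$ in total variation, and $H^2\le2\,\mathrm{TV}$. The thresholds are therefore the same for total variation. Splitting at $|u|=N$ in Lemma A.1(b) gives, for $t\ge\delta$,

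$$\mathcal L_t(A)\le CN^2H^2(\nu,q)+e^{-cN^2}.$$

The left side also equals the pretraining loss at $A_s$. Hence no additive term polynomial in that loss can bound the error of GD from the starts in Section 4. This does not conflict with continuity within the one-parameter family of [WA].

**Recognizing a Great Model.** A test based on $n$ generated samples distinguishes either counterexample from the perfect model with advantage at most $ne^{-\alpha N}$. Metrics such as FID thus need exponentially many samples to rule out these failures.

**General Mixtures.** The proof of Lemma 4.2 does not use rotation invariance. It applies unchanged, with $N=d$, to every centered mixture of identity-covariance Gaussians whose means have norm $O(1)$, with any number of modes. Such mixtures satisfy (1) with the Gaussian rate.

## 6 Conclusion

For two-mode and Gaussian latents, we found the exponential pretraining accuracy needed to guarantee convergence of population GD over orthonormal encoders. At a fixed noise level, every positive angle requires exponential accuracy. For the integrated objective in the stated time range, the requirement changes from constant to exponential at $60^\circ$.

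**Future Work and Limitation.** Our results are asymptotic and concern the worst model of a given accuracy. They do not show that ordinary pretraining produces such a model. We do not treat finite target samples, other time weightings, full fine-tuning, or behavior exactly at the threshold. The powers of $N$ in Theorem 5.3 are not optimized.

# Appendix

## A Calculations for the Objectives and the Update

We use a standard property of the Hellinger distance. For joint laws $P,Q$ of a pair $(a,y)$,

$$\mathbb E_{y\sim Q_y}H^2\big(P(\cdot\mid y),Q(\cdot\mid y)\big)\le4H^2(P,Q).\tag{2}$$

To see this, let $P'$ have marginal $Q_y$ and conditionals $P(\cdot\mid y)$. The left side is $H^2(P',Q)$, and $H(P',P)=H(Q_y,P_y)\le H(P,Q)$. The triangle inequality gives (2).

**Lemma A.1.** *Let $H^2(\nu,q)\le\epsilon\le1/25$, and let $\lambda$ be at most a fixed constant.*

*(a) We have $|g(u)|^2+\operatorname{tr}\nabla g(u)=\lambda\mathbb E_{\nu_u}|\hat z|^2\le C(N+|u|^2)$.*

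*(b) The function $X(u)=|g^\nu(u)-g^q(u)|^2/(N+|u|^2)$ satisfies $X\le C$ and $\mathbb E_{P_I}X\le C\epsilon$.*

**Proof.** (a) The equality holds because $\nabla g=\lambda\operatorname{Cov}_{\nu_u}(\hat z)$. Since $q(|z|\le2\sqrt N)\ge1/2$, the Hellinger bound gives $\nu(|\hat z|\le2\sqrt N)\ge1/4$. Put $h=|u-\sqrt\lambda\hat z|^2/2$, so that $\nu_u\propto e^{-h}\nu$. Nonnegativity of $\mathrm{KL}(\nu_u\|\nu)$ gives

$$\mathbb E_{\nu_u}h\le-\log\int e^{-h}d\nu\le\log4+\tfrac12\big(|u|+2\sqrt{\lambda N}\big)^2.$$

Now use $\lambda|\hat z|^2\le2|u|^2+4h$.

(b) By Cauchy–Schwarz,

$$|\mathbb E_{\nu_u}\hat z-\mathbb E_{q_u}\hat z|^2\le2H^2(\nu_u,q_u)\big(\mathbb E_{\nu_u}|\hat z|^2+\mathbb E_{q_u}|\hat z|^2\big).$$

Part (a) gives $X\le CH^2(\nu_u,q_u)$. Apply (2) to the two joint laws of $(\hat z,\sqrt\lambda\hat z+\xi)$. ∎

The argument for (a) gives polynomial growth for every $\nu$, with constants depending on $\nu$. This justifies the differentiations under expectations below.

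**Proof of Lemma 3.3.** Tweedie's formula gives $f(y,t)=\sigma_tg(y/\sigma_t)$ at $\lambda=\lambda_t$. Score matching and denoising score matching differ by a constant (Vincent, 2011). So, up to a constant,

$$\mathcal L_t=\sigma_t^{-2}\mathbb E|Vg(u)-\sqrt\lambda Az|^2=\sigma_t^{-2}\big(J_\lambda(B)+\lambda\mathbb E|z|^2\big).$$

Let $\Psi(\lambda,y)=\log\int e^{\langle\hat z,y\rangle-\lambda|\hat z|^2/2}d\nu$. Then $F_\lambda=\mathbb E\Psi(\lambda,\lambda Bz+\sqrt\lambda\xi)$ and $\partial_\lambda\Psi+\frac12\Delta\Psi=-\frac12|\nabla\Psi|^2$. Gaussian integration by parts gives

$$\partial_\lambda F_\lambda=\mathbb E\big[\langle\nabla\Psi,Bz\rangle-\tfrac12|\nabla\Psi|^2\big]=-J_\lambda/(2\lambda).$$

Since $d\lambda_t/dt=-2\lambda_t/\sigma_t^2$, integration in $t$ gives the formula for $\mathcal L_{\rm int}$.

Convexity of $F_\lambda$ follows from that of $\psi$. By Jensen's inequality, $F_\lambda(0)\le\log\mathbb Ee^{\psi(\xi)}=0$. Evenness follows from the orthogonal invariance of $q$. An even convex function is nondecreasing on $[0,\infty)$. ∎

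For either objective, write $\mathcal L=\Phi(B)$ up to a constant, and take a singular value decomposition $B=U\operatorname{diag}(s)W^\top$. Define

$$G=-\nabla\Phi(B),\quad G_i=(U^\top GW)_{ii},\quad S=\tfrac12(BG^\top+GB^\top),\quad V_\perp=(I-AA^\top)V.$$

The singular values of $V_\perp$ are the $\sin\theta_i$. A superscript $+$ denotes the next iterate.

**Lemma A.2.** *One GD step gives*

$$V_\perp^+=V_\perp(I-\eta S)(I+\eta^2\Xi^\top\Xi)^{-1/2}.\tag{3}$$

*If $\nu$ is orthogonally invariant and $\eta|G_i|\le s_i$ for all $i$, then*

$$s_i^+=\frac{s_i+\eta G_i(1-s_i^2)}{\sqrt{1+\eta^2G_i^2(1-s_i^2)}},\qquad\theta_i^+=\theta_i-\arctan(\eta G_i\sin\theta_i).\tag{4}$$

**Proof.** The negative Euclidean gradient in $V$ is $AG^\top$, and its tangent projection is $\Xi=AG^\top-VS$. This gives (3).

If $\nu$ is invariant, then $\Phi$ is invariant under left and right orthogonal multiplication. Conjugating by diagonal sign matrices shows that $G=U\operatorname{diag}(G_i)W^\top$. Thus $S=BG^\top$ and

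$$\Xi=(I-VV^\top)AG^\top,\quad\Xi^\top A=G(I-B^\top B),\quad\Xi^\top\Xi=G(I-B^\top B)G^\top.$$

Substitution gives (4). The angle changes by at most $\sin\theta_i\cos\theta_i$, so it stays in $[0,\pi/2]$. ∎

We next compute the gradient for mixtures of dimmed latents. Fix $t$ and omit it from $m,\sigma,\lambda$. For $0<x\le1$, let $q^x=\frac12\mathcal N(-x\mu,1)+\frac12\mathcal N(x\mu,1)$ in case (Mix), and $q^x=\mathcal N(0,x^2I_d)$ in case (Gau). Let $\nu$ be any mixture of the $q^x$, and use the following notation.

| | $\kappa(x)$ | $\Lambda(\kappa)$ | $\tau(u)$ | $\tau_b$ | $g(u)$ |
|---|---|---|---|---|---|
| (Mix) | $x$ | $m^2\kappa^2/2$ | $m^2u/\sqrt{\lambda N}$ | $m^2b$ | $m^2u+\sigma^2\sqrt{\lambda N}\,\bar\kappa$ |
| (Gau) | $\frac{\lambda x^2}{1+\lambda x^2}$ | $-\frac12\log(1-\kappa)$ | $u^\top u/(2N)$ | $(1+\lambda b^2)/2$ | $\bar\kappa u$ |

Label the Gaussian $q^x$ by $\kappa(x)$ in case (Gau), and its two components by $\pm\kappa(x)$ in case (Mix). For the component labelled $\kappa$, the density of $\sqrt\lambda\hat z+\xi$ is $e^{N(\kappa\tau(u)-\Lambda(\kappa))}$ times a function of $u$ alone.

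Let $\bar\kappa(\tau)$ be the posterior mean of the label. Differentiating the density gives the last column. Also $|\bar\kappa|\le1$ and $\bar\kappa'=N\operatorname{Var}(\kappa\mid\tau)\le N$.

In case (Mix), symmetry lets us compute $J_\lambda$ with $B=b$ and $z\sim\mathcal N(\mu,1)$. In both cases, $\tau(u)$ then leaves any fixed neighborhood of $\tau_b$ with probability at most $e^{-cN}$.

**Lemma A.3.** *Let $B=\operatorname{diag}(s)$, and suppose $\bar\kappa'\le C$ within a fixed distance of $\tau_b$. In cases (Mix) and (Gau), respectively,*

$$\partial_bJ_\lambda=2\lambda N\Big\{\mathbb E\big[\sigma^4m^2\bar\kappa'(\bar\kappa-b)-\sigma^4\bar\kappa-(1-\sigma^4)b\big]+o(1)\Big\},\tag{5}$$

$$\partial_{s_i}J_\lambda=2\lambda s_i\Big\{\mathbb E\,\chi_i^2\big[(1+\lambda b^2)\bar\kappa'(\bar\kappa-\kappa(b))-\bar\kappa(2-\bar\kappa)\big]+o(1)\Big\}.\tag{6}$$

*Here $\bar\kappa$ and $\bar\kappa'$ are evaluated at $\tau(u)$, the variables $\chi_i=u_i/\sqrt{1+\lambda s_i^2}$ are independent standard normals, and the errors are uniform in $B$ and $i$.*

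**Proof.** In case (Mix),

$$\partial_bJ_\lambda=2\sqrt\lambda\,\mathbb E\big[z\{g'\cdot(g-\sqrt\lambda bz)-g\}\big],\qquad g'=m^2(1+\sigma^2\bar\kappa').$$

Replace $z/\sqrt N$ by $1$ and $u/\sqrt{\lambda N}$ by $b$ to get (5).

In case (Gau), put $Y=\lambda\sum_js_j^2\chi_j^2$, so that $|u|^2=|\chi|^2+Y$. Conditioning on $u$ gives $J_\lambda=\mathbb E[\bar\kappa^2|u|^2-2\bar\kappa Y]$. Hence

$$\partial_{s_i}J_\lambda=2\lambda s_i\,\mathbb E\,\chi_i^2\big[\bar\kappa^2-2\bar\kappa+\bar\kappa'\cdot(\bar\kappa|u|^2-Y)/N\big].$$

Replace $Y/N$ by $\lambda b^2$ and $|u|^2/N$ by $1+\lambda b^2$ to get (6).

Each replacement has error $O(N^{-1/2})$ in every fixed $L^p$ norm. The event $\bar\kappa'>C$ has exponentially small probability, and $\bar\kappa'\le N$ on it. The total errors are therefore $o(1)$. ∎

## B Proofs of the Lower Bounds

**Proof of Theorem 4.1.** Put $\rho=\cos\theta$.

*Step 1: the model.* Define

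$$\mathcal D(\kappa,\tau)=[\kappa\tau-\Lambda(\kappa)]-[\kappa(1)\tau-\Lambda(\kappa(1))].$$

Substitution gives $\mathcal D(\kappa(\rho),\tau_\rho)=\alpha_t(\theta)$. Moreover, $\mathcal D$ decreases in $\tau$ when $\kappa<\kappa(1)$. Fix $\alpha<\alpha'<\alpha''<\alpha_t(\theta)$. By continuity, there is $x_1\in(\rho,1)$ such that

$$\mathcal D(\kappa,\tau)\ge\alpha''\quad\text{for all }\kappa\in\mathcal K:=[\kappa(\rho),\kappa(x_1)]\text{ and }\tau\le\tau_{x_1}.\tag{7}$$

Let $\kappa_*$ be the midpoint of $\mathcal K$, and let $K$ be a large constant chosen below. Let $w$ be the probability density on $\mathcal K$ proportional to

$$\exp\Big(N\Big[\Lambda(\kappa)-\kappa\tau_\rho-\frac{(\kappa-\kappa_*)^2}{2K}\Big]\Big).$$

Writing $x(\kappa)$ for the inverse of $\kappa(x)$, take

$$\nu=(1-e^{-\alpha'N})\,q+e^{-\alpha'N}\int_{\mathcal K}q^{x(\kappa)}w(\kappa)\,d\kappa.$$

This model is orthogonally invariant, and $H^2(\nu,q)\le2e^{-\alpha'N}\le e^{-\alpha N}$.

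*Step 2: its posterior.* Let $\tau\in[\tau_{\rho_-/2},\tau_{x_1}]$. By (7), the posterior weight of the label $\kappa(1)$ relative to $\mathcal K$ is at most $e^{-(\alpha''-\alpha')N}$. In case (Mix), the weight of $-\kappa$ relative to $\kappa>0$ is $e^{-2N\kappa\tau}\le e^{-cN}$. So the posterior of the label is within $e^{-cN}$ in total variation of

$$\mathcal N\big(\kappa_*+K(\tau-\tau_\rho),\,K/N\big)\quad\text{conditioned on }\mathcal K.$$

This has three consequences.

1. Conditioning a Gaussian on an interval does not increase its variance, so $\bar\kappa'\le K+o(1)$.
2. If the center is a fixed distance inside $\mathcal K$, then $\bar\kappa$ tends to the center and $\bar\kappa'\to K$, uniformly.
3. If the center is a fixed distance to the left of $\mathcal K$, the conditioned law is stochastically dominated by $\kappa(\rho)$ plus an exponential variable of rate $cN$. Hence $\bar\kappa\to\kappa(\rho)$ and $\bar\kappa'\to0$, uniformly.

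*Step 3: the gradient.* Recall that $G_i=-\sigma^{-2}\partial_{s_i}J_\lambda$. By item 1, Lemma A.3 applies for $b\in[\rho_-,\rho]$ and gives $|G_i|\le Cs_iN/d$.

At $b=\rho$, item 2 shows that the braces in (5) and (6) tend to limits that are at least $\sigma^4m^2K(\kappa_*-\kappa(\rho))-1$. Choose $K$ so that this is positive and so that $\kappa_*+K(\tau_{\rho_-}-\tau_\rho)<\kappa(\rho)$. Then item 3 shows that the braces have negative limits at $b=\rho_-$.

Near both endpoints the convergence is uniform, and the limits are continuous in $b$. So there is $\gamma\in(0,(\rho-\rho_-)/2)$ such that, for large $N$ and every $i$,

$$G_i\le0\ \text{ if }b\in[\rho-\gamma,\rho],\qquad G_i\ge0\ \text{ if }b\in[\rho_-,\rho_-+\gamma].$$

*Step 4: invariance.* Choose $c$ so that $\eta\le cd/N$ implies $\eta|G_i|\le\gamma s_i$. By (4), each $s_i$ moves in the direction of $G_i$ by at most $\gamma$. Thus $b$ moves by at most $\gamma$, and it cannot move outward when it is within $\gamma$ of an endpoint. The interval $[\rho_-,\rho]$ is invariant, and $\mathrm{err}=2d(1-b^2)\ge2d\sin^2\theta$ on it. ∎

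**Proof of Lemma 4.2.** Since $\mathbb Ez=0$, we have $\nabla F_\lambda(0)=\sqrt\lambda\,\mathbb E[g(\xi)]\,\mathbb E[z]^\top=0$. For a direction $Z$ with $\|Z\|_F=1$,

$$\nabla^2F_\lambda(B)[Z,Z]=\lambda^2\,\mathbb E\operatorname{Var}_{\hat z\sim\nu_u}\langle\hat z,Zz\rangle\le\lambda^2\,\mathbb E\big[|z|^2\,\mathbb E_{\nu_u}|\hat z|^2\big].\tag{8}$$

*The term $\lambda=\lambda_\delta$.* Fix $y\in(\rho,x/2)$ and put $a=1/2-y/x>0$. We have $|u|\le\sqrt\lambda\rho|z|+|\xi|$ and $d\le N$. For $\lambda$ large enough, (1) shows that $|u|\le y\sqrt{\lambda N}$ outside an event of probability $e^{-cN}$.

For such $u$ and every $|\hat z|>x\sqrt N$,

$$\sqrt\lambda\langle\hat z,u\rangle-\lambda|\hat z|^2/2\le-a\lambda|\hat z|^2\le-a\lambda x^2N.$$

Also $e^{\psi(u)}\ge\nu(\{0\})=e^{-N(R(x)+o(1))}$. Choose $\delta_0$ small enough that in addition $a\lambda x^2\ge R(x)+2$. Then $\mathbb E_{\nu_u}|\hat z|^2\le e^{-N}$ for these $u$. On the exceptional event, use Lemma A.1(a) and Cauchy–Schwarz. It follows that (8) lies in $[0,e^{-cN}]$.

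*The term $\lambda=\lambda_T$.* Here $e^{-2T}\le\lambda\le2N^{-12}$. By Lemma A.1(a), (8) is at most $C\lambda N^2\le1$.

For the lower bound, note that $\langle z,v\rangle$ has density at most $1/2$ for every unit vector $v$. Hence, for every set $E$ with $q(E)\ge1/2$, every vector $v$ and every real $r$,

$$\int_E(\langle z,v\rangle-r)^2\,dq\ge|v|^2/64.\tag{9}$$

Suppose $|z|,|\xi|\le2\sqrt N$. Then $\sqrt\lambda|u|\le N^{-1/2}$, so $e^{\psi(u)}\le\mathbb E_qe^{|z|/\sqrt N}\le C$. Therefore $\nu_u\ge cq$ on the set $\{x\sqrt N<|\hat z|\le2\sqrt N\}$, whose $q$-probability is at least $1/2$. By (9), the variance in (8) is at least $c|Zz|^2$.

Apply (9) again to each row of $Z$, with $E=\{|z|\le2\sqrt N\}$. As $\xi$ is independent of $z$, the Hessian in (8) is at least $c\lambda^2\ge ce^{-4T}$.

Since $T\le\sqrt N$, this dominates the contribution $e^{-cN}$ from $\lambda_\delta$. ∎

**Proof of Theorem 4.3.** Let $\rho=\cos\theta$, and choose $x\in(2\rho,1)$ with $R(x)>\alpha$. By (1), the model $\nu^x$ is $e^{-\alpha N}$-great for large $N$.

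The function $\Phi$ is even in each $s_i$. Integrating the bound of Lemma 4.2 from $s_i=0$ gives $G_i=-h_is_i$ with $h_i\in[ce^{-4T},1]$, whenever $\|B\|_{\rm op}\le\rho$. Now (4) gives

$$s_i^+\le s_i\big(1-\eta h_i(1-\rho^2)\big).$$

The claim follows by induction. ∎

## C Proofs of the Convergence Guarantees

**Proof of Theorem 5.1.** Let $B$ have all singular values in $[\cos\theta,1]$, and fix $\alpha'\in(\alpha_t(\theta),\alpha)$.

*Step 1: the likelihood ratio.* We claim that $\ell=\log(dP_B/dP_I)$ satisfies $P_B(\ell>\alpha'N)\le e^{-cN}$.

In case (Gau), put $r_i=1-m^2\sin^2\theta_i$. Under $P_B$,

$$\ell=-\tfrac12\sum_i\big[\log r_i+(1-r_i)\chi_i^2\big]$$

for independent standard normals $\chi_i$. Its mean is $\sum_i\alpha_t(\theta_i)\le N\alpha_t(\theta)$, so Bernstein's inequality proves the claim.

In case (Mix), the density of $P_B$ is at most $1$. Keeping only the nearer component of $P_I$ gives

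$$\ell\le C+\tfrac12\sigma^2\big(|u|-\sqrt{\lambda N}\big)^2.$$

The ratio $|u|/\sqrt{\lambda N}$ concentrates exponentially at $s_1$, and $\sigma^2\lambda=m^2$. This proves the claim.

*Step 2: comparison with the exact model.* By Lemma A.1(b),

$$\mathbb E_{P_B}X\le e^{\alpha'N}\mathbb E_{P_I}X+C\,P_B(\ell>\alpha'N)\le e^{-cN}.$$

Differentiating the Gaussian density of $u$ given $z$ gives

$$\nabla J_\lambda=\sqrt\lambda\,\mathbb E\Big[\big\{(|g|^2-2\sqrt\lambda\langle g,Bz\rangle)\xi-2g\big\}z^\top\Big].$$

Subtract this formula for $q$ from the one for $\nu$. Lemma A.1(a) and Cauchy–Schwarz give

$$\|G^\nu-G^q\|_F\le CN^2(\mathbb E_{P_B}X)^{1/2}\le e^{-cN}.$$

*Step 3: contraction.* For the exact model, $\bar\kappa=\tanh(N\tau)$ in case (Mix) and $\bar\kappa=m^2$ in case (Gau). By Lemma A.3, every $G_i^q$ lies in $[cN/d,CN/d]$. The eigenvalues of $S^q$ are the $s_iG_i^q$. By Step 2, after adjusting constants, the eigenvalues of $S^\nu$ also lie in $[cN/d,CN/d]$.

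For $\eta\le d/(CN)$, formula (3) contracts both the operator and Frobenius norms of $V_\perp$ by a factor $1-c\eta N/d$. The first contraction keeps all angles at most $\theta$. The second gives the theorem. ∎

**Proof of Lemma 5.2.** Put $\rho=\cos\theta$. All constants in this proof are independent of $\lambda$.

*Step 1: all directions together.* We find $c_1,\epsilon_1,\lambda_1>0$ and an integer $N_0$ such that

$$N\ge N_0,\quad\lambda\ge\lambda_1,\quad H^2(\nu,q)\le\epsilon_1e^{-\alpha N}\quad\Longrightarrow\quad F_\lambda(\rho I)\ge c_1\lambda N.\tag{10}$$

Choose $0<x'<x$ and $\beta\in(0,1)$ with $\beta x'\rho>x^2/2$, as follows.

- If $\rho>1/2$, take $x'<1<x$ and $\beta$ all close to $1$.
- Otherwise, take $x<2\rho$ with $R(x)<\alpha$. Then take $x'$ close to $x$ and $\beta$ close to $1$.

By (1), the shell $\mathcal A=\{x'\sqrt N\le|z|\le x\sqrt N\}$ has $q(\mathcal A)\ge\frac12e^{-\alpha N}$ for large $N$.

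Let $\mathcal B$ be the set where the absolutely continuous part of $\nu$ has density less than $1/4$ with respect to $q$. Then $q(\mathcal B)\le4H^2(\nu,q)\le8\epsilon_1q(\mathcal A)$.

For a unit vector $\omega$, let $\mathcal A_\omega=\{z\in\mathcal A:\langle z,\omega\rangle\ge\beta|z|\}$. We have $q(\mathcal A_\omega)=p_\beta q(\mathcal A)$, where $p_\beta$ is the measure of a spherical cap. The sphere is covered by $e^{Cd}$ such caps, so $p_\beta\ge e^{-CN}$. For uniform $\omega$,

$$\mathbb E_\omega\,q(\mathcal A_\omega\cap\mathcal B)=p_\beta\,q(\mathcal A\cap\mathcal B)\le8\epsilon_1p_\beta\,q(\mathcal A).$$

Take $\epsilon_1\le1/32$. By Markov's inequality, a fraction at least $1-16\epsilon_1$ of directions satisfy $\nu(\mathcal A_\omega)\ge q(\mathcal A_\omega)/8\ge e^{-CN}$. For these directions and every $r\ge0$, restricting the integral defining $\psi$ to $\mathcal A_\omega$ gives

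$$\psi(r\omega)\ge\beta x'r\sqrt{\lambda N}-\lambda Nx^2/2-CN.$$

In particular $\nu(\mathcal A)\ge e^{-CN}$. So for every direction the same bound holds with $-x$ in place of $\beta x'$.

Under $P_{\rho I}$, the direction of $u$ is uniform and independent of $|u|$. Also $\mathbb E|u|\ge\sqrt\lambda\rho\,\mathbb E|z|\ge(1-o(1))\rho\sqrt{\lambda N}$. For small $\epsilon_1$, therefore,

$$\frac{F_\lambda(\rho I)}{\lambda N}\ge(1-o(1))\,\rho\big[(1-16\epsilon_1)\beta x'-16\epsilon_1x\big]-\frac{x^2}2-\frac C\lambda.$$

Taking $\epsilon_1$ small and $N_0,\lambda_1$ large proves (10).

Set $\epsilon_0=\epsilon_1/(8N_0)$ and $\lambda_0=\max(\lambda_1,6/c_1)$. Since $F_\lambda(0)\le0$, this finishes case (Mix).

*Step 2: a block in case (Gau).* Let $d\ge2N_0$, $n=|\mathcal I|$ and $\epsilon=\epsilon_0e^{-\alpha d}$. Write vectors as $(u',u'')$, with $u''$ the coordinates in $\mathcal I$. Let $\pi_{u'}$ be the conditional law of $\hat z''$ given $\sqrt\lambda\hat z'+\xi'=u'$, for $\hat z\sim\nu$.

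Then $\psi^\nu(u)$ equals $\psi^{\pi_{u'}}(u'')$ plus a function of $u'$. Under both $D_{\mathcal I}(\rho)$ and $D_{\mathcal I}(0)$, the vector $u'=\sqrt\lambda z'+\xi'$ is independent of $u''$. Hence

$$F_\lambda(D_{\mathcal I}(\rho))-F_\lambda(D_{\mathcal I}(0))=\mathbb E_{u'}\big[F^{\pi_{u'}}_\lambda(\rho I_n)-F^{\pi_{u'}}_\lambda(0)\big].\tag{11}$$

The bracket is nonnegative by Lemma 3.3. By (2) and Markov's inequality, $H^2(\pi_{u'},\mathcal N(0,I_n))\le8\epsilon$ with probability at least $1/2$.

Fix such a $\pi=\pi_{u'}$ and put $j=\lceil N_0/n\rceil$. Then $j\le N_0$ and $N_0\le jn\le d$. Squared Hellinger distance is subadditive over products, so

$$H^2\big(\pi^{\otimes j},\mathcal N(0,I_{jn})\big)\le8j\epsilon\le\epsilon_1e^{-\alpha jn}.$$

Apply (10) in dimension $jn$. As $F_\lambda(\rho I)$ is additive over products, we obtain $F_\lambda^\pi(\rho I_n)\ge c_1\lambda n$. Since $F^\pi_\lambda(0)\le0$, the expression (11) is at least $c_1\lambda/2\ge3$. ∎

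**Proof of Theorem 5.3.** Choose $\theta'>\theta$ such that $(\theta',\alpha)$ is admissible. Take $\epsilon_0\le1/25$ and $\lambda_0$ from Lemma 5.2 for this pair, and choose $\delta_0$ with $\lambda_{\delta_0}\ge\lambda_0$. For integers $p\ge1$, write $\mathcal E_p=\sum_i(1-s_i^2)^p$.

*Step 1: gradient bounds.* We claim that, whenever all angles are at most $\theta'$,

$$\|G\|_F\le CN,\qquad s_iG_i\ge-N^{-4},\qquad\sum_i(1-s_i^2)s_iG_i\ge N^{-3}\mathcal E_1.\tag{12}$$

Since $\nabla F_\lambda=\sqrt\lambda\,\mathbb E[g(u)z^\top]$, Lemma A.1(a) gives $\|\nabla F_\lambda\|_F\le C\sqrt\lambda N$ for $\lambda\le\lambda_\delta$ and $\|B\|_{\rm op}\le1$. This proves the first bound. It also gives $\|\nabla F_{\lambda_T}\|_F\le N^{-4}$.

Let $\varphi(s)=F_{\lambda_\delta}(U\operatorname{diag}(s)W^\top)$. Lemma 3.3 gives $s_i\partial_i\varphi\ge0$, which proves the second bound.

For the third, let $\mathcal I=\{i:1-s_i^2\ge N^{-2}\mathcal E_1/d\}$, which is nonempty. Outside $\mathcal I$ we have $1-s_i\le N^{-2}$. Replacing those coordinates by $1$ changes $\varphi$ by at most $CN\cdot\sqrt d\,N^{-2}=o(1)$.

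Let $s^0$ be $s$ with the coordinates in $\mathcal I$ set to zero. Apply Lemma 5.2 to the law of $U^\top\hat z$, which is as great as $\nu$. Together with convexity and coordinatewise monotonicity, it gives

$$\sum_{i\in\mathcal I}s_i\partial_i\varphi(s)\ge\varphi(s)-\varphi(s^0)\ge3-o(1)\ge2.$$

Hence $\sum_i(1-s_i^2)s_i\partial_i\varphi\ge2N^{-3}\mathcal E_1$. The term $F_{\lambda_T}$ subtracts at most $N^{-4}\mathcal E_1$. This proves (12).

*Step 2: one iteration.* Let $Q=V_\perp^\top V_\perp=I-BB^\top$. By (3),

$$\mathcal E_p^+\le\operatorname{tr}\big[((I-\eta S)Q(I-\eta S))^p\big].$$

Expand the product. By Hölder's inequality for Schatten norms, a term with $j$ factors $\eta S$ has absolute value at most $(\eta\|S\|_{\rm op})^j\mathcal E_p$. When $2p\eta\|S\|_{\rm op}\le1$, it follows that

$$\mathcal E_p^+\le\mathcal E_p-2p\eta\sum_i(1-s_i^2)^ps_iG_i+(2p\eta\|S\|_{\rm op})^2\mathcal E_p.$$

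Use (12), $\|S\|_{\rm op}\le\|G\|_F$ and $\eta\le N^{-8}$, first with $p=1$ and then with $p=d\le N$. For large $N$,

$$\mathcal E_1^+\le(1-\eta N^{-3})\mathcal E_1,\qquad(\mathcal E_d^+)^{1/d}\le e^{3\eta N^{-4}}\mathcal E_d^{1/d}.\tag{13}$$

*Step 3: the iterates stay in the region.* Suppose $V_0,\dots,V_{k-1}$ have all angles at most $\theta'$. Both $\mathcal E_1$ and $\mathcal E_d^{1/d}$ are upper bounds for $\max_i\sin^2\theta_i$. So at $V_k$, (13) gives

$$\max_i\sin^2\theta_i\le\sin^2\theta\cdot\min\big\{de^{-k\eta N^{-3}},\ d^{1/d}e^{3k\eta N^{-4}}\big\}\le d^{1/d+3/N}\sin^2\theta.$$

For the last inequality, use the first entry if $k\eta N^{-3}\ge\log d$ and the second otherwise.

The factor $d^{1/d+3/N}$ equals $1$ in case (Mix) and tends to $1$ in case (Gau). Thus all angles of $V_k$ are at most $\theta'$ for large $N$. By induction, (13) holds at every step. Since $\mathrm{err}=2\mathcal E_1$, the theorem follows. ∎
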